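# MEAN-SQUARE CONSISTENCY OF LEAST SQUARES ESTIMATORS FOR ANALYTIC ORTHONORMAL SYSTEMS OF MINIMAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ordinary least squares estimator $\widehat f_N=\sum_{k=0}^N\widehat c_ke_k$ of a function $f\in L^2$, computed from $n$ noisy values at independent random points, with no truncation, constraint or penalty. The domain is a compact connected real-analytic manifold of dimension $d$ without boundary, and the design density is bounded away from zero and infinity. Popiński showed, on an interval, that $N\to\infty$ and $N/n\to0$ are necessary for the integrated mean-square error to tend to zero when $f$ has an infinite expansion. We prove that on such a manifold these conditions are necessary and sufficient for every complete orthonormal system satisfying $|e_k|\le\exp(\beta(k+1)^{1/d})$ in a fixed complex neighbourhood. For $n\ge C(N+1)$ we determine the risk in the design norm up to a factor $1+O((N+1)/n)$, uniformly in $f$. Examples on tori show that the growth condition cannot be relaxed. We also show that every compact subanalytic set with non-empty interior has one weighted i.i.d. design for which polynomial least squares of every degree is near-optimal in expectation, from a number of observations proportional to the number of coefficients.

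2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A17, 65D15.

*Key words and phrases*: analytic orthonormal system, least squares, random design, integrated mean-square error, Remez inequality.

## 1. Introduction

Let $M$ be a compact connected real-analytic manifold of dimension $d$, without boundary, with a Riemannian metric and normalized volume $v$. We observe
$$y_i=f(x_i)+\eta_i,\qquad i=1,\dots,n,$$
where $f\in L^2(v)$ is unknown. The points $x_i$ are independent with law $\mu=\varrho v$, where
$$0<\varrho_0\le\varrho\le\varrho_1<\infty. \tag{1}$$
The errors $\eta_i$ are independent of each other and of the points, and have mean zero and variance $\sigma^2$. We write $\|\cdot\|_2$ and $\|\cdot\|_\mu$ for the norms of $L^2(v)$ and $L^2(\mu)$.

Given a real complete orthonormal system $e_0,e_1,\dots$ in $L^2(v)$, put $V_N=\operatorname{span}\{e_0,\dots,e_N\}$ and $m=N+1$. For $n\ge m$ the projection estimator is
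$$\widehat f_N=\arg\min_{p\in V_N}\sum_{i=1}^n(y_i-p(x_i))^2 .$$

Fix an open neighbourhood $\Omega$ of $M$ in a complexification. For the circle this is a strip around the real axis. We say that the system has *minimal growth* if all $e_k$ extend holomorphically to $\Omega$ and, for some $\beta$,
$$\sup_\Omega|e_k|\le\exp\big(\beta(k+1)^{1/d}\big),\qquad k=0,1,\dots \tag{2}$$
Lemma 2.4(a) below explains the name: no orthonormal system has growth $\exp(o(k^{1/d}))$.

Condition (2) holds for the trigonometric system in $d$ variables, ordered by any norm of the frequency. It also holds for the Laplace eigenfunctions of any real-analytic metric, ordered by eigenvalue. This follows from Weyl's law and the bound $Ce^{C\sqrt\lambda}$ for an eigenfunction with eigenvalue $\lambda$ on a fixed complex neighbourhood [3]. Spherical harmonics are a special case. Condition (2) itself involves no differential equation, symmetry or kernel estimate.

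Popiński [20] considered arbitrary analytic orthonormal systems on an interval and bounded design densities. For $f$ with an infinite expansion, he proved that $E\|f-\widehat f_N\|_2^2\to0$ forces $N\to\infty$ and $N/n\to0$. His sufficient conditions concern convergence in probability for two particular systems, and require $N^2/n\to0$ or $N^4/n\to0$. Our aim is to find how much analyticity makes his necessary condition sufficient.

In Sections 2 and 3 we prove that under (1) and (2), for all $n\ge Cm$ and all $f\in L^2(v)$,
$$E\|f-\widehat f_N\|_\mu^2=\Big(1+O\Big(\frac mn\Big)\Big)\Big(\inf_{p\in V_N}\|f-p\|_\mu^2+\frac{\sigma^2m}{n+1}\Big).$$
Section 4 gives a uniform pointwise bound. Section 5 deduces the necessary and sufficient condition for consistency, and shows that it fails if $\beta$ in (2) is replaced by any sequence tending to infinity. Section 6 treats compact subanalytic sets in $\mathbb R^d$, including non-convex sets with cusps, for a suitably chosen weighted design.

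The usual analysis of series estimators shows that the Gram matrix is close to its mean. It requires $n\gtrsim\zeta^2\log m$, where $\zeta^2=\sup\sum_{k\le N}e_k^2\ge m$. It yields bounds in probability [1], [6], or bounds in expectation for an estimator that is truncated or discarded on a bad event [7], [8]. The logarithm cannot be removed from that argument. On the circle the largest gap between design points has order $(\log n)/n$, so the trigonometric Gram matrix is badly conditioned when $n=o(m\log m)$. Dolbeault and Cohen [9] reached $n=O(m)$ for arbitrary spaces by using dependent points; see also the survey [14].

For the unmodified estimator, Mourtada [17] bounded the expected risk under a small-ball condition. For trigonometric polynomials of degree $l$ the exponent in that condition is at most $1/(2l)$, so it is not uniform in $N$. Xu and Shen [21] attribute an infinite expected risk of trigonometric least squares to pairs of nearly coinciding nodes. A single such pair causes near-singularity only when $n\le m$, and our result shows that the risk is finite for $n\ge Cm$.

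We allow the Gram matrix to be badly conditioned. A sparsely sampled region of diameter $tm^{-1/d}$ amplifies errors by at most $e^{Ct}$ nearby, and has probability at most $e^{-ct^dn/m}$. We must also show that the approximation error does not accumulate at these regions, although the estimator is not local. For this we fill such a region with additional points and compare the two fits.

Several ingredients are known. Local hole sizes were used by Krieg and Sonnleitner [13] for a different, local, reconstruction method. The passage from analytic growth to a local Remez inequality is in the spirit of Kovrijkine [12]. The maximal function of Section 2 is Peetre's [19], and Lemma 2.2 is a case of Yomdin's discrete Remez inequality [22]. Lemma 3.1 is a binomial form of Mecke's formula [15]. Lemma 3.3 uses sample compression [10], and the leverage identity (15) is taken from [17].

We quote three results.

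**(A)** (Brudnyi and Ganzburg [5].) If $P$ is a polynomial of degree at most $l$, $Q\subset\mathbb R^d$ is a cube and $F\subset Q$ has measure at least $\theta|Q|$, then $\sup_Q|P|\le(4d/\theta)^l\sup_F|P|$.

**(B)** (Milnor [16].) The real zero set of a polynomial of degree at most $l$ in $j$ variables has at most $(2l)^j$ connected components.

**(C)** (A. Brudnyi [4, Theorem 1.2], rescaled.) Let $u\le u_1$ be plurisubharmonic in the ball of radius 4 about the origin of $\mathbb C^d$. Let $B$ be the real unit ball, and let $F\subset B$ have positive measure. Then
$$\sup_Bu\le\sup_Fu+C_d\big(u_1-\sup_Bu\big)\log\big(C_d|B|/|F|\big).$$

## 2. Inequalities for spaces of analytic functions

In this section, and in Section 3 up to and including Theorem 3.1, $M$ may be disconnected. Distances are truncated at 1. Constants $c,C,C_0,\dots$ depend only on $M$, $\Omega$, $\varrho_0$ and $\varrho_1$.

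Let $V$ be an $m$-dimensional space of real continuous functions on $M$. We say that $V$ has *exponent* $L\ge1$ if, for each $p\in V$, the function $p^4$ has a holomorphic extension $q$ to $\Omega$ such that
$$\sup_\Omega|q|\le e^L\max_{M'}p^4\quad\text{for every connected component $M'$ of $M$.} \tag{3}$$
The fourth power will accommodate a weight in Section 6. An exponent can be increased, so at the cost of a constant factor we assume that $L$ is a sufficiently large integer.

Choose finitely many holomorphic maps $\psi_\alpha$ from the polydisc $\{|z_j|<4\}$ into $\Omega$ whose real restrictions are charts of $M$. We take them bi-Lipschitz on $[-3,3]^d$, and such that the images of $[-1,1]^d$ cover $M$.

A *site* is a pair $a=(\alpha,z)$ with $z\in L^{-1}\mathbb Z^d\cap[-1,1]^d$. We also write $a$ for the point $\psi_\alpha(z)$. For integers $1\le t\le L$ put
$$Q(a,t)=\psi_\alpha\big(z+[-t/L,t/L]^d\big).$$
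The sets $Q(a,1)$ cover $M$.

Let $W(x,y)=(1+L\operatorname{dist}(x,y))^{-d-1}$. Then $W(x,y)W(y,w)\le W(x,w)$, and
$$\sum_aW(a,x)\le C,\qquad\int W(x,y)\,dv(y)\le CL^{-d},\qquad\sum_aW(x,a)W(a,y)\le CW(x,y). \tag{4}$$
The last inequality follows from the first, since one of $\operatorname{dist}(x,a)$, $\operatorname{dist}(a,y)$ is at least $\operatorname{dist}(x,y)/2$. Also $W(a,y)\ge ct^{-d-1}$ on $Q(a,t)$. For $p\in V$ define
$$p^*(x)=\max_yW(x,y)p(y)^2 .$$
Then $p^2\le p^*$ and $W(x,y)p^*(y)\le p^*(x)$.

LEMMA 2.1. *If $a=(\alpha,z)$ is a site and $p\in V$, then*
$$|q(\psi_\alpha(z+\zeta))|\le p^*(a)^2e^{C_1(1+L|\zeta|)}\quad\text{for }\zeta\in\mathbb C^d,\ |\zeta|\le1.$$

Proof. We may assume $p^*(a)=1$. Then $p(y)^4\le(1+L\operatorname{dist}(a,y))^{2d+2}$ on $M$, so $|q|\le e^{CL}$ on $\Omega$ by (3). Write $\operatorname{Im}\zeta=sw$ with $w$ a real unit vector and $0\le s\le1$. The function
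$$F(\tau)=q\big(\psi_\alpha(z+\operatorname{Re}\zeta+\tau w)\big)(1-iL\tau)^{-2d-2}$$
is holomorphic on the closed upper half of the unit disc. It is bounded by $C(1+L|\zeta|)^{2d+2}$ on the diameter and by $e^{CL}$ on the arc. The harmonic measure of the arc at the point $is$ equals $(4/\pi)\arctan s\le2s$. Hence
$$|F(is)|\le C(1+L|\zeta|)^{2d+2}e^{2CLs},$$
which gives the assertion. ∎

LEMMA 2.2. *There is $b_0=b_0(d)$ with the following property. Let $P$ be a real polynomial of degree at most $l$, $l\ge1$, and divide $[-1,1]^d$ into $s^d$ equal closed cubes, where $s\ge b_0l$. If more than half of these cubes contain a point where $|P|\le1$, then $|P|\le(32d)^l$ on $[-1,1]^d$.*

Proof. Choose $\gamma\in(1,2)$ so that $Z=\{P^2=\gamma^2\}$ contains no vertex of the grid. For each small cube meeting $Z$, take a face of least dimension $j\ge1$ that meets $Z$. The relative boundary of this face misses $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with the $j$-plane of the face.

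The grid has $\binom dj(s+1)^{d-j}$ such planes, and a face belongs to at most $2^d$ cubes. By (B), the number of cubes meeting $Z$ is at most
$$2^d\sum_{j=1}^d\binom dj(s+1)^{d-j}(4l)^j\le s^d/4$$
if $b_0$ is large. Thus $|P|<2$ throughout at least a quarter of the cubes. Now apply (A). ∎

Let $b$ be a positive integer, fixed in the next lemma. A *cell* is the image under some $\psi_\alpha$ of a cube of the grid $(bL)^{-1}\mathbb Z^d$ contained in $[-2,2]^d$. The set $Q(a,t)$ consists of $(2bt)^d$ cells from one chart.

LEMMA 2.3. *There are constants $b$, $A$ and $c_0$ with the following property. Let $p\in V$ and let $1\le t\le c_0L$ be an integer. If more than half of the cells of $Q(a,t)$ contain a point where $p^2\le\varepsilon$, then*
$$p(y)^2\le A^t\varepsilon+\tfrac12p^*(y)\quad\text{for }y\in Q(a,1).$$

Proof. Put $B=32d$, $R=2B$ and $c_0=1/(R\sqrt d)$. By Lemma 2.1, the function $F(\zeta)=q(\psi_\alpha(z+t\zeta/L))$ is bounded for $|\zeta|\le R\sqrt d$ by
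$$H=p^*(a)^2e^{C_1(1+R\sqrt d\,t)}.$$
Let $P$ be its Taylor polynomial of degree $l$ at 0. Cauchy's estimate for $\tau\mapsto F(\tau\zeta)$ on $|\tau|\le R$ gives $|F-P|\le HR^{-l}$ on $[-1,1]^d$. If $2bt\ge b_0l$, Lemma 2.2 yields
$$\max_{Q(a,t)}p^4\le B^l(\varepsilon^2+HR^{-l})+HR^{-l}\le B^l\varepsilon^2+2^{1-l}H .$$

For $y\in Q(a,1)$ we have $p^*(a)\le C_2p^*(y)$, with $C_2$ independent of $b$. Take $l=l_0t$, with an integer $l_0$ so large that $2^{1-l}H\le(p^*(a)/(2C_2))^2$ for all $t\ge1$. Then take $b\ge b_0l_0$ and $A=B^{l_0/2}$, and extract square roots. ∎

From now on $L\ge1/c_0$.

LEMMA 2.4. (a) *For $p\in V$ we have $\max_Mp^2\le CL^d\|p\|_2^2$. In particular $m\le CL^d$.*

(b) *For $0\ne p\in V$ and $s\ge0$,*
$$\mu\{p^2\le e^{-C_3Ls}\max_Mp^2\}\le C_4e^{-s}.$$

Proof. (a) Every cell has volume at least $cL^{-d}$, so it contains a point where $p^2\le CL^d\|p\|_2^2$. Apply Lemma 2.3 with $t=1$ at a maximum point of $p^2$, and use $p^*\le\max p^2$. It follows that the sum of the squares of an orthonormal basis is at most $CL^d$. Integration gives the bound for $m$.

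(b) The function $u=L^{-1}\log(|q|/\max_Mp^4)$ is plurisubharmonic. By (3), $u\le1$ on $\Omega$, and $u\ge-1$ somewhere on each component of $M$. Cover $M$ by finitely many open coordinate balls whose fourfold complex dilates map into $\Omega$.

If two of these balls $B,B'$ overlap, then (C) with $F=B\cap B'$ gives
$$1-\sup_{B'}u\le C(1-\sup_Bu).$$
Following chains of balls, we get $\sup_Bu\ge-C$ for every ball of the cover. Applying (C) once more, to $F=B\cap\{u\le-\tau\}$, gives $v\{u\le-\tau\}\le Ce^{-c\tau}$ for $\tau\ge0$. Together with (1) this proves (b). ∎

By (b), a non-zero element of $V$ vanishes only on a null set. Hence for $n\ge m$ the least squares fit from $V$ is almost surely unique.

## 3. The integrated mean-square error

Let $V$ have exponent $L$. Put $\kappa=L^d/n$ and assume $n\ge C_0L^d$, where $C_0$ is a large constant, chosen after all the others. Define
$$K_n(x)=\sup_{0\ne p\in V}\frac{p(x)^2}{\sum_{i=1}^np(x_i)^2},\qquad K_n^*=\max_xK_n(x).$$

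Every cell has $\mu$-measure at least $c_1L^{-d}$. Put $h=\lfloor c_1n/(8L^d)\rfloor$. Then $h\asymp1/\kappa$, and $h$ is as large as we wish when $C_0$ is large. Call a cell *thin* if it contains fewer than $h$ design points.

LEMMA 3.1. *Let $S$ be a set of $s$ cells from one chart. Let $Z$ consist of $h$ points drawn from $\mu$ conditioned on each of these cells, all independent and independent of $X=(x_1,\dots,x_n)$. Then for every symmetric measurable function $\Psi\ge0$ of $n+hs$ points,*
$$E\big[\mathbf 1\{\text{all cells of $S$ are thin for }X\}\,\Psi(X,Z)\big]\le2^{-hs}E\Psi(x_1,\dots,x_{n+hs}),$$
*where all the points on the right are independent with law $\mu$. The same holds with $n-1$ in place of $n$ and the same $h$.*

Proof. Denote the cells by $I_1,\dots,I_s$; their intersections are null. The left side equals
$$\prod_j\mu(I_j)^{-h}\,E[\mathbf 1_{\mathcal B}\Psi(x_1,\dots,x_{n+hs})],$$
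where $\mathcal B$ is the event that the last $hs$ points fall into their prescribed cells and each $I_j$ contains fewer than $2h$ points altogether.

Average $\mathbf 1_{\mathcal B}$ over all permutations of the indices. There are at least $n^{hs}$ ordered choices of the last $hs$ indices, and at most $(2h)^{hs}$ of them produce $\mathcal B$. So the left side is at most
$$\prod_j\Big(\frac{2h}{n\mu(I_j)}\Big)^hE\Psi .$$
Since $(n-1)\mu(I_j)\ge4h$, both assertions follow. ∎

Call $Q(a,t)$ *deficient* if at least half of its cells are thin. Put $s_t=(2bt)^d/2\ge t^d$. A deficient $Q(a,t)$ contains a set of $s_t$ thin cells, and there are at most $4^{s_t}$ possible such sets. Lemma 3.1 with $\Psi=1$ gives, for $h\ge4$,
$$P(Q(a,t)\text{ is deficient})\le(4\cdot2^{-h})^{s_t}\le2^{-ht^d/2}. \tag{5}$$

Let $T=\lfloor c_0L\rfloor$, and let $t_a$ be the least $t\in\{1,\dots,T\}$ for which $Q(a,t)$ is not deficient. Let $\mathcal E$ be the event that $t_a$ exists for every site. Since $hT^d\ge cn$ and $L^d\le n$,
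$$P(\mathcal E^c)\le CL^d2^{-hT^d/2}\le Ce^{-cn}. \tag{6}$$

On $\mathcal E$, with a constant $A_1\ge2$ fixed in the next lemma, define
$$\Theta(x)=\max_aW(x,a)A_1^{t_a},\qquad S_a(p)=\sum_{i=1}^nW(a,x_i)p(x_i)^2 .$$
Then $W(x,y)\Theta(y)\le\Theta(x)$. Call a site *dominant* if $\Theta(a)=A_1^{t_a}$.

LEMMA 3.2. *On $\mathcal E$, for all $x\in M$ and $p\in V$,*
$$K_n(x)\le C\Theta(x)/h, \tag{7}$$
$$\|p\|_\mu^2\le\frac Cn\Big(\sum_{i=1}^np(x_i)^2+\sum_{a\text{ dominant},\ t_a\ge2}A_1^{t_a}S_a(p)\Big). \tag{8}$$

Proof. Every cell of $Q(a,t_a)$ that is not thin contains a design point where
$$p^2\le\frac1h\sum_{x_i\in Q(a,t_a)}p(x_i)^2\le\frac{Ct_a^{d+1}}hS_a(p).$$
By Lemma 2.3 there is a constant $A_1$ such that
$$p(y)^2\le h^{-1}A_1^{t_a}S_a(p)+\tfrac12p^*(y),\qquad y\in Q(a,1).$$
Multiply by $W(x,y)$ and maximize over $a$ and $y$. The last term contributes at most $p^*(x)/2$, which can be absorbed on the left. Thus
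$$p(x)^2\le p^*(x)\le\frac Ch\max_aW(x,a)A_1^{t_a}S_a(p). \tag{9}$$
Since $S_a(p)\le\sum_ip(x_i)^2$, this proves (7).

Replace the maximum in (9) by a sum and integrate. By (1), (4) and $hL^d\asymp n$,
$$\|p\|_\mu^2\le\frac Cn\sum_aA_1^{t_a}S_a(p).$$
For each $a$ choose $a'$ with $\Theta(a)=W(a,a')A_1^{t_{a'}}$. The inequality $W(a,a')\Theta(a')\le\Theta(a)$ shows that $a'$ is dominant. Since $A_1^{t_a}\le\Theta(a)$, the last inequality of (4) gives
$$\sum_aA_1^{t_a}S_a(p)\le\sum_{a'\text{ dominant}}A_1^{t_{a'}}\sum_aW(a',a)S_a(p)\le C\sum_{a'\text{ dominant}}A_1^{t_{a'}}S_{a'}(p).$$
By (4), the terms with $t_{a'}=1$ add up to at most $C\sum_ip(x_i)^2$. ∎

The estimator is not truncated, so (6) alone does not dispose of $\mathcal E^c$.

LEMMA 3.3. *We have $E[\mathbf 1_{\mathcal E^c}(1+(K_n^*)^2)]\le Ce^{-cn}$. The same holds for a sample of $n-1$ points, with the same $h$.*

Proof. The set $\{p\in V:|p(x_i)|\le1,\ i=1,\dots,n\}$ is almost surely a bounded polytope. The convex function $\max_Mp^2$ attains its maximum over this polytope at a vertex, and that maximum is at least $K_n^*$.

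A vertex $p$ is determined by $m$ of the design points and $m$ signs. The remaining points must lie in $\{|p|\le1\}$. Condition on the $m$ points and use Lemma 2.4(b). Since $m\le n/2$ by Lemma 2.4(a),
$$P(K_n^*>e^{C_3Ls})\le2^m\binom nm(C_4e^{-s})^{n-m}\le e^{-sn/4}\quad\text{for }s\ge s_0,$$
with a constant $s_0$. For $n\ge32C_3L$, integration gives $E(K_n^*)^4\le e^{CL}$.

Now use the Cauchy–Schwarz inequality, (6) and $L\le n/C_0$. The proof for $n-1$ points is the same. ∎

LEMMA 3.4. *We have $\sup_xEK_n(x)^2\le C\kappa^2$.*

Proof. If $t_a=t\ge2$, then $Q(a,t-1)$ is deficient. By (4) and (5), for large $h$,
$$E[\mathbf 1_{\mathcal E}\Theta(x)^2]\le\sum_aW(x,a)^2\sum_{t\ge1}A_1^{2t}2^{-h(t-1)/2}\le C.$$
Use (7) on $\mathcal E$ and Lemma 3.3 on $\mathcal E^c$, noting that $\kappa\ge1/n$. ∎

The next lemma controls the approximation error. It assumes only square integrability.

LEMMA 3.5. *Let $r\in L^2(\mu)$ be orthogonal to $V$, and let $g\in V$ be the least squares fit to $r(x_1),\dots,r(x_n)$. Then $E\|g\|_\mu^2\le C\kappa\|r\|_\mu^2$.*

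Proof. *Step 1: reduction to the dominant sites.* Let $\mathbf e(x)$ be the vector of values of a $\mu$-orthonormal basis of $V$, and put $\xi=\sum_ir(x_i)\mathbf e(x_i)$. The summands are centred, so Lemma 2.4(a) gives
$$E|\xi|^2\le CnL^d\|r\|_\mu^2. \tag{10}$$
The normal equations give $\sum_ig(x_i)^2=\sum_ig(x_i)r(x_i)\le\|g\|_\mu|\xi|$. Inserting this in (8) and solving the quadratic inequality, we obtain on $\mathcal E$
$$\|g\|_\mu^2\le\frac{C|\xi|^2}{n^2}+\frac CnY,\qquad Y=\sum_{a\text{ dominant},\ t_a\ge2}A_1^{t_a}S_a(g). \tag{11}$$

*Step 2: filling the thin cells.* Fix a site $a$, an integer $2\le t\le T$, and a set $S$ of $s=s_{t-1}$ cells of $Q(a,t-1)$. Let $\mathcal A$ be the event that $\mathcal E$ holds, $a$ is dominant, $t_a=t$, and all cells of $S$ are thin. Draw $Z$ as in Lemma 3.1. Let $g'$ be the least squares fit to $r$ on $X\cup Z$, and put $u=g-g'$.

On $\mathcal A$, dominance gives $\Theta(z)\le\Theta(a)/W(a,z)\le Ct^{d+1}A_1^t$ for $z\in Z$. As $Z$ has $hs$ points, (7) yields
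$$\sum_{z\in Z}K_n(z)\le C^t .$$
The two systems of normal equations give
$$\sum_Xu^2=\sum_X(r-g')u=-\sum_Z(r-g')u\le\Big(\sum_Z(r-g')^2\Big)^{1/2}\Big(\sum_ZK_n\cdot\sum_Xu^2\Big)^{1/2}.$$
Hence $\sum_Xu^2\le C^t\sum_Z(r-g')^2$. Put
$$\Psi_a=\sum_{y\in X\cup Z}W(a,y)\big(g'(y)^2+r(y)^2\big).$$
Since $W(a,z)\ge ct^{-d-1}$ on $Z$, we have on $\mathcal A$
$$A_1^tS_a(g)\le2A_1^t\Big(S_a(g')+\sum_Xu^2\Big)\le C_5^t\Psi_a .$$
The function $\Psi_a$ is symmetric in all $n+hs$ points. By Lemma 3.1,
$$E[\mathbf 1_{\mathcal A}A_1^tS_a(g)]\le C_5^t2^{-hs}E\Psi_a(x_1,\dots,x_{n+hs}). \tag{12}$$

Least squares fitting does not increase the empirical norm. So by (4),
$$\sum_aE\Psi_a(x_1,\dots,x_{n+hs})\le C(n+hs)\|r\|_\mu^2\le Cn\|r\|_\mu^2 .$$
Here $hs\le n$, because each of the $s$ cells has measure at least $8h/n$. Sum (12) over the at most $4^s$ sets $S$, then over $a$ and $t$. For large $h$ this gives
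$$E[\mathbf 1_{\mathcal E}Y]\le Cn\|r\|_\mu^2\sum_{t\ge2}C_5^t2^{-h(t-1)/2}\le Cn2^{-h/2}\|r\|_\mu^2 .$$
Together with (10) and (11), this shows that $E[\mathbf 1_{\mathcal E}\|g\|_\mu^2]\le C\kappa\|r\|_\mu^2$.

*Step 3: the exceptional event.* We always have
$$\|g\|_\mu^2\le K_n^*\sum_ig(x_i)^2\le K_n^*\sum_ir(x_i)^2 .$$
Deleting $x_i$ can only increase $K_n^*$ and $\mathbf 1_{\mathcal E^c}$, and makes both independent of $x_i$. Lemma 3.3 for $n-1$ points therefore gives
$$E[\mathbf 1_{\mathcal E^c}\|g\|_\mu^2]\le Cne^{-cn}\|r\|_\mu^2\le C\kappa\|r\|_\mu^2 .\qquad∎$$

Now let $\widehat f\in V$ be the least squares fit to $y_1,\dots,y_n$. Write $f=p+r$, where $p\in V$ and $r$ is orthogonal to $V$ in $L^2(\mu)$. With $G=\sum_i\mathbf e(x_i)\mathbf e(x_i)^T$ we have $K_n(x)=\mathbf e(x)^TG^{-1}\mathbf e(x)$. Given the design, $\widehat f(x)$ has mean $p(x)+g(x)$ and variance $\sigma^2K_n(x)$. Consequently,
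$$E\|f-\widehat f\|_\mu^2=\|r\|_\mu^2+E\|g\|_\mu^2+\sigma^2E\int K_n\,d\mu. \tag{13}$$

The ratio $K_n(x_{n+1})/(1+K_n(x_{n+1}))$ is the last diagonal entry of the hat matrix of $n+1$ design points. That matrix has trace $m$, so by exchangeability
$$E\int\frac{K_n}{1+K_n}\,d\mu=\frac m{n+1}. \tag{14}$$
Equivalently,
$$E\int K_n\,d\mu=\frac m{n+1}+E\int\frac{K_n^2}{1+K_n}\,d\mu . \tag{15}$$
Identities (13)–(15) hold for every $n\ge m$. Combining them with Lemmas 3.4 and 3.5 proves our basic result.

THEOREM 3.1. *Suppose that the density satisfies* (1) *and that $V$ has dimension $m$ and exponent $L$. There are constants $C_0,C$, depending only on $M,\Omega,\varrho_0,\varrho_1$, such that for $n\ge C_0L^d$ and every $f\in L^2(v)$, with $\delta=\inf_{p\in V}\|f-p\|_\mu$,*
$$0\le E\|f-\widehat f\|_\mu^2-\delta^2-\frac{\sigma^2m}{n+1}\le C\frac{L^d}n\Big(\delta^2+\frac{\sigma^2L^d}n\Big).$$

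Let $M$ be connected again and assume (2). For $p\in V_N$,
$$\sup_\Omega|p|\le\sqrt m\,e^{\beta m^{1/d}}\|p\|_2\le\sqrt m\,e^{\beta m^{1/d}}\max_M|p| .$$
So $V_N$ has exponent $Cm^{1/d}$, and we obtain the following theorem.

THEOREM 3.2. *Let $M$ be connected and assume* (1) *and* (2). *There is $C=C(M,\Omega,\beta,\varrho_0,\varrho_1)$ such that for all $N$, all $n\ge C(N+1)$ and all $f\in L^2(v)$,*
$$R\le E\|f-\widehat f_N\|_\mu^2\le\Big(1+C\frac{N+1}n\Big)R,\qquad R=\inf_{p\in V_N}\|f-p\|_\mu^2+\sigma^2\frac{N+1}{n+1}.$$

## 4. Uniform pointwise consistency

For continuous $f$ let $d_N(f)=\min_{p\in V_N}\max_M|f-p|$. Take a best approximation $p$, and let $g$ be the least squares fit to $f-p$. Then
$$g(x)^2\le K_n(x)\sum_ig(x_i)^2\le nK_n(x)d_N(f)^2 .$$
Given the design, $\widehat f_N(x)-f(x)$ has mean $g(x)+p(x)-f(x)$ and variance $\sigma^2K_n(x)$. Under (2), Lemma 3.4 gives $EK_n(x)\le Cm/n$. This proves the next result.

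THEOREM 4.1. *Let $M$ be connected, assume* (1) *and* (2), *and let $f$ be continuous. For $n\ge C(N+1)$,*
$$\sup_{x\in M}E\big(f(x)-\widehat f_N(x)\big)^2\le C(N+1)\Big(\frac{\sigma^2}n+d_N(f)^2\Big).$$
*In particular, the left side tends to zero if $N\to\infty$, $N/n\to0$ and $d_N(f)=o(N^{-1/2})$.*

For the trigonometric system on the circle this covers the Lipschitz classes of order $\alpha>1/2$ treated in [20, Theorem 3.1]. It replaces $N^2/n\to0$ by $N/n\to0$, and convergence in probability by convergence in mean square. Unlike that theorem, it requires the density to be bounded above.

## 5. Necessary and sufficient conditions for consistency

THEOREM 5.1. *Let $M$ be connected, and assume* (1), (2) *and $\sigma>0$. Let $f\in L^2(v)$ belong to none of the spaces $V_N$, and let $N(n)<n$. Then*
$$\lim_{n\to\infty}E\|f-\widehat f_{N(n)}\|_2^2=0$$
*if and only if*
$$\lim_{n\to\infty}N(n)=\infty,\qquad\lim_{n\to\infty}N(n)/n=0.$$
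*These two conditions are sufficient for every $f\in L^2(v)$ and every $\sigma\ge0$.*

Proof. By (1) the norms $\|\cdot\|_2$ and $\|\cdot\|_\mu$ are equivalent. Sufficiency follows from Theorem 3.2 and completeness. By (13) and (15), the lower bound in Theorem 3.2 holds for every $N<n$. This gives necessity, which on an interval is [20, Theorem 4.1]. ∎

We now show that (2) cannot be replaced by any faster rate of growth.

THEOREM 5.2. *Let $M=(\mathbb R/2\pi\mathbb Z)^d$, $\Omega=\{\max_j|\operatorname{Im}z_j|<1\}$, $\varrho=1$ and $\sigma>0$. For every sequence $\beta_k\to\infty$ there are a complete orthonormal system of trigonometric polynomials with*
$$\sup_\Omega|e_k|\le\exp(\beta_kk^{1/d})\quad\text{for all large }k,$$
*and a sequence $N(n)\to\infty$ with $N(n)/n\to0$, such that for every $f\in L^2(v)$*
$$\limsup_{n\to\infty}E\|f-\widehat f_{N(n)}\|_2^2=\infty .$$

Proof. Let $\mathcal T_l$ be the space of real trigonometric polynomials of degree at most $l$ in each variable. An element of norm one is bounded on $\Omega$ by $(2l+1)^{d/2}e^{dl}\le e^{2dl}$. Choose integers $l_j\ge2$ with $l_{j+1}>jl_j$, such that $\beta_k\ge2dj$ for $k\ge m_j:=(2l_j+1)^d$. Put
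$$\Delta_j(x)=\prod_{i=1}^d\frac{\sin((l_j+1/2)x^{(i)})}{(2l_j+1)\sin(x^{(i)}/2)},\qquad\varphi_j=\Delta_j^j\in\mathcal T_{jl_j},$$
where $x^{(i)}$ are the coordinates of $x$.

Let $\Gamma_j$ be the grid of $m_j$ points with step $2\pi/(2l_j+1)$. Define
$$U_j=\mathcal T_{l_j}+\operatorname{span}\{\varphi_j(\cdot-a):a\in\Gamma_j\},$$
so that $m_j\le\dim U_j\le2m_j$. Take an orthonormal basis adapted to the chain
$$\mathcal T_0\subset\mathcal T_1\subset\dots\subset\mathcal T_{l_j}\subset U_j\subset\mathcal T_{jl_j}\subset\mathcal T_{jl_j+1}\subset\dots\subset\mathcal T_{l_{j+1}}\subset\cdots$$
It is complete. For $m_j\le k<m_{j+1}$ the function $e_k$ has degree at most $jk^{1/d}$ in each variable, so the stated growth bound holds.

Put $n_j=2m_j\lceil\sqrt j\rceil$ and $N(n)=\dim U_j-1$ for $n_j\le n<n_{j+1}$. Then $N(n)\to\infty$ and $N(n)/n\to0$.

Fix $n=n_j$ and $a\in\Gamma_j$. Let $I_a$ be the cube with centre $a$ and side $4\pi/(2l_j+1)$. Its measure is $2^d/m_j\le1/2$. Outside $I_a$ we have $|\Delta_j(\cdot-a)|\le1/2$, and $\int\Delta_j^2\,dv=1/m_j$. Therefore
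$$\int_{M\setminus I_a}\varphi_j(x-a)^2\,dv(x)\le4^{1-j}/m_j .$$
With probability at least $e^{-C\sqrt j}$ the cube $I_a$ contains no design point. Conditionally on this event, $\sum_i\varphi_j(x_i-a)^2$ has mean at most $C\sqrt j\,4^{-j}$.

By Bernstein's inequality, $\varphi_j(x-a)\ge1/2$ when the $\ell^1$-distance from $x$ to $a$ is at most $1/(2jl_j)$. For such $x$, Jensen's inequality gives
$$EK_n(x)\ge E\frac1{4\sum_i\varphi_j(x_i-a)^2}\ge cj^{-1/2}e^{-C\sqrt j}4^j .$$
As $a$ runs over $\Gamma_j$, these points $x$ fill a set of measure at least $cj^{-d}$. By (13), the risk at $n=n_j$ tends to infinity. ∎

## 6. Regression on subanalytic sets

Let $D\subset\mathbb R^d$ be a compact subanalytic set with non-empty interior. Any compact set with interior points defined by finitely many polynomial inequalities is an example. We construct a design that depends only on $D$.

By Hironaka's uniformization theorem [2, Theorem 0.1], $D=\phi(M)$ for a compact real-analytic manifold $M$ of dimension $d$ and a real-analytic map $\phi$. Give $M$ a real-analytic metric, which exists by the embedding theorem [18]. Discard the components on which $\phi$ never has rank $d$; their images are null sets.

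Let $J\ge0$ be the Jacobian of $\phi$ with respect to $v$. Then $J^2$ is real-analytic, and
$$\int_M(F\circ\phi)J\,dv=\int_DF\nu\,dx,\qquad\nu(x)=\#\phi^{-1}(x). \tag{16}$$
Almost all fibres are finite by Sard's theorem, and the number of components of a fibre is bounded [2, Theorem 3.14]. Hence $1\le\nu\le C$ almost everywhere on $D$.

Draw $\theta_1,\dots,\theta_n$ independently from $v$, and put $x_i=\phi(\theta_i)$ and $w_i=J(\theta_i)$. Observe $y_i=f(x_i)+\eta_i$, with errors independent of the $\theta_i$, and let
$$\widetilde f_N=\arg\min_{P\in V_N}\sum_{i=1}^nw_i(y_i-P(x_i))^2 ,$$
where $V_N$ is now spanned by the first $N+1$ elements of an orthonormal system in $L^2(D)$. For $D=[-1,1]$ one can take $\phi(\theta)=\cos\theta$ on the circle. This gives the arcsine design, with weights proportional to $(1-x_i^2)^{1/2}$.

THEOREM 6.1. *Let $e_0,e_1,\dots$ be a real orthonormal system in $L^2(D)$. Suppose that it extends holomorphically to a connected open neighbourhood $U\subset\mathbb C^d$ of $D$, with $\sup_U|e_k|\le\exp(\beta(k+1)^{1/d})$. There is $C$, independent of $N$, $n$, $f$ and $\sigma$, such that for the above design, all $n\ge C(N+1)$ and all $f\in L^2(D)$,*
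$$E\|f-\widetilde f_N\|_{L^2(D)}^2\le C\Big(\inf_{P\in V_N}\|f-P\|_{L^2(D)}^2+\sigma^2\frac{N+1}n\Big).$$
*The hypothesis holds for the orthonormal polynomials of $D$, ordered by total degree.*

Proof. Put $V=\{J^{1/2}(P\circ\phi):P\in V_N\}$. By (16) this space has dimension $m$. Choose $\Omega$ so that $\phi$ extends to a holomorphic map $\Omega\to U$ and $J^2$ extends to a bounded holomorphic function. For $p=J^{1/2}(P\circ\phi)$, the function $p^4=J^2(P\circ\phi)^4$ then extends to $\Omega$, where it is bounded by $e^{Cm^{1/d}}\|P\|_{L^2(D)}^4$.

Each component $M'$ has an open subset on which $J\ge c$ and whose image contains a real ball $B$. A real ball is not pluripolar. The two-constants theorem [11, Section 4.5] therefore gives $\tau\in(0,1)$, independent of $P$, with
$$c\|P\|_{L^2(D)}\le\max_D|P|\le\big(\sup_B|P|\big)^\tau\big(\sup_U|P|\big)^{1-\tau}.$$
It follows that $\max_{M'}p^4\ge e^{-Cm^{1/d}}\|P\|_{L^2(D)}^4$. Thus $V$ has exponent $Cm^{1/d}$.

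The function $J^{1/2}(\widetilde f_N\circ\phi)$ is the ordinary least squares fit from $V$ to the values of $J^{1/2}(f\circ\phi)$ at the points $\theta_i$, with errors $w_i^{1/2}\eta_i$. Given the points, these errors are independent and centred, with variances at most $\sigma^2\max J$. So (13) holds as an upper bound, with $\sigma^2\max J$ in place of $\sigma^2$. Lemmas 3.4 and 3.5 and formula (16) give the asserted inequality.

Finally, $D$ contains a cube. Expanding in the Legendre basis of this cube shows that, on any fixed ball $U\supset D$ in $\mathbb C^d$,
$$\sup_U|P|\le C^{1+\deg P}\|P\|_{L^2(D)}$$
for all polynomials $P$. Since $\deg e_k\le Ck^{1/d}$, the orthonormal polynomials satisfy the hypothesis. ∎

## 7. Conclusions

On a closed connected real-analytic manifold with a design density satisfying (1), the growth condition (2) is enough for ordinary least squares to have its ideal risk to first order as soon as $N/n\to0$. No logarithmic oversampling, boundedness of $f$ or modification of the estimator is needed. By Theorem 5.2, no weaker bound on the growth has this consequence.

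The results apply to the multivariate trigonometric spaces with frequencies $|k_1|+\dots+|k_d|\le l$, which underlie the neural network estimators discussed in [20, Section 5]. Under (1) and for fixed $d$, those estimators are consistent in integrated mean square for every $f\in L^2$ whenever $l\to\infty$ and $l^d/n\to0$.

With $\sigma=0$, Theorem 6.1 gives near-best polynomial approximation in expectation on a subanalytic set from $O(m)$ independent weighted samples, whose law does not depend on the degree. The general i.i.d. construction of [8] uses $O(m\log m)$ samples and a law depending on the space.

Our constants depend on the manifold or the set, and we have not tried to make them small. On sets with boundary we treat only the design of Section 6, and make no claim for arbitrary bounded densities.

## References

[1] A. Belloni, V. Chernozhukov, D. Chetverikov and K. Kato, *Some new asymptotic theory for least squares series: pointwise and uniform results*, J. Econometrics 186 (2015), 345–366.

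[2] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988), 5–42.

[3] L. Boutet de Monvel, *Convergence dans le domaine complexe des séries de fonctions propres*, C. R. Acad. Sci. Paris Sér. A 287 (1978), 855–856.

[4] A. Brudnyi, *Local inequalities for plurisubharmonic functions*, Ann. of Math. 149 (1999), 511–533.

[5] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv. 7 (1973), 345–356.

[6] X. Chen and T. M. Christensen, *Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions*, J. Econometrics 188 (2015), 447–465.

[7] A. Cohen, M. A. Davenport and D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13 (2013), 819–834.

[8] A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math. 3 (2017), 181–203.

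[9] M. Dolbeault and A. Cohen, *Optimal pointwise sampling for $L^2$ approximation*, J. Complexity 68 (2022), 101602.

[10] S. Floyd and M. Warmuth, *Sample compression, learnability, and the Vapnik–Chervonenkis dimension*, Machine Learning 21 (1995), 269–304.

[11] M. Klimek, *Pluripotential Theory*, Oxford Univ. Press, 1991.

[12] O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc. 129 (2001), 3037–3047.

[13] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, IMA J. Numer. Anal. 44 (2024), 1346–1371.

[14] D. Krieg and M. Ullrich, *Approximation of functions: optimal sampling and complexity*, arXiv:2602.02066 (2026).

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[16] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc. 15 (1964), 275–280.

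[17] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist. 50 (2022), 2157–2178.

[18] C. B. Morrey, *The analytic embedding of abstract real-analytic manifolds*, Ann. of Math. 68 (1958), 159–201.

[19] J. Peetre, *On spaces of Triebel–Lizorkin type*, Ark. Mat. 13 (1975), 123–130.

[20] W. Popiński, *Consistency of trigonometric and polynomial regression estimators*, Appl. Math. (Warsaw) 25 (1998), 73–83.

[21] H. Xu and Y. Shen, *Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models*, arXiv:2609.29286 (2026).

[22] Y. Yomdin, *Remez-type inequality for discrete sets*, Israel J. Math. 186 (2011), 45–60.
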